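# The Level-Wise Pareto Frontier of Hierarchical Constrained Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hierarchical constrained bandit (HCB), an action is assembled from $H$ successive choices, each with its own cost constraint. Existing analyses divide the regret among the levels in order to bound its total. We ask which guarantees the levels can be given simultaneously. For finitely many contexts and unrestricted means, we describe the achievable region of the $H$ worst-case regrets and $H$ worst-case constraint violations by explicit product inequalities. These inequalities are necessary up to a universal constant. An upper confidence bound algorithm with randomly rounded indices meets them up to a factor that is polylogarithmic in the horizon $T$ at fixed depth, and $T^{o(1)}$ uniformly in the depth. With two levels the frontier is a single curve: dividing the low-level regret by $\lambda$ multiplies both the high-level regret and the high-level violation by $\lambda$. At any depth, making one level as safe as possible forces the next level to bear the minimax regret of the whole problem.

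## 1 Introduction

A multi-armed bandit algorithm is usually judged by its total regret. When decisions are made in stages, the stages may have very different tolerances for error. A hospital, for example, may accept more experimentation in the choice of a drug than in the choice of its dose. Baheri [1] introduced the HCB framework for staged decisions with a constraint at each stage, together with the optimistic algorithm HC-UCB. That paper separates high-level from low-level regret, and its Theorem 6 suggests that their ratio can be adjusted through the exploration rates. This raises a question: *how much regret and violation can be moved from one level to another, and at what price?* Three effects determine the answer.

1. **Exploration on Behalf of Higher Levels:** A high-level action can be evaluated only by trying its completions, including the bad ones.
2. **Learning Lost to Constraints:** When a high-level action is rejected as unsafe, the levels below must start again elsewhere.
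3. **Uncertain Lifetimes:** A level does not know how long the choices above it will survive, so it does not know how much exploration is worthwhile.

**Related Work.** Propagating upper confidence bounds up a tree goes back at least to Coquelin and Munos [2]. Kao, Wei and Subramanian [3] obtain total regret $\tilde O(\sqrt{K_1K_2T})$ with $K_1$ high-level and $K_2$ low-level actions, and their proof bounds the low-level part at the same rate. Guo, Wang and Zhu [4] study total regret in hierarchies of experts. Chen, Gangrade and Saligrama [5] analyze optimism about both rewards and costs under round-wise constraints. Xiong, Du and Huang [6] show that the optimal step-wise violation with $S$ states is $\tilde\Theta(\sqrt{ST})$. The rates of [3] and [6] are the closest earlier results. In our setting they correspond to one point of the frontier.

Other trade-offs are known for flat problems. Lattimore [7] characterizes the achievable regrets against different comparator arms. Bubeck, Munos and Stoltz [8] show that simple and cumulative regret conflict, and the first effect above is a hierarchical form of that conflict. Aggarwal [9] proves a logarithmic trade-off between regret and violation under noisy constraints, whereas the trade-offs here are polynomial. To our knowledge, the joint region of level-wise guarantees has not been studied.

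Our algorithm borrows aspiration thresholds from satisficing bandits [10, 11] and randomly shifted rounding from replicable learning [12]. The lower bound builds on the hidden-arm argument of [13].

**Our Contributions.** Suppose there are $d$ contexts and $K_h$ actions at level $h$. Put
$$N_h=dK_1\cdots K_h,\qquad N_0=d,\qquad N=N_H,\qquad M_h=K_h\cdots K_H .$$
Let $B_h$ and $C_h$ be budgets for the regret and the violation of level $h$. Define $\mathcal F$ as the set of positive vectors $(B,C)$ satisfying
$$C_k^2\ge N_kT\qquad(1\le k\le H),\tag{F1}$$
$$B_gB_h\ge M_g\Lambda_g\qquad(1\le g\le h\le H),\tag{F2}$$
where
$$\Lambda_1=dT,\qquad \Lambda_g=\max\Big\{dT,\ \max_{1\le k<g}\big(N_kT/C_k\big)^2\Big\}\quad(g\ge2).$$

1. We give an algorithm that meets every budget vector in $\mathcal F$ with all $C_k\le T$, up to a factor that is polylogarithmic for fixed $H$ and $T^{o(1)}$ for all $H$ (Theorems 1 and 2). Without constraints, a factor $O(H)$ suffices (Theorem 3).
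2. We show that every achievable budget vector, apart from those comparable to $T$, lies in $\mathcal F$ after multiplication by $512$ (Theorem 5).

Condition (F1) is the analogue of the bound in [6]. The new content is (F2), and the fact that there is no further obstruction.

**Paper Organization.** Section 2 gives the model and the algorithm. Section 3 proves the upper bounds, describes the frontier, and proves the lower bound. Section 4 states what remains open.

## 2 Methodology

**Problem Formulation.** As printed, the mean rewards and costs in [1] do not depend on the action. We restore this dependence by giving each action prefix its own parameters, and we take the contexts to be the $d$ standard basis vectors. We use none of the theorems of [1].

A *node of depth $h$* is a tuple $(x,a^{(1)},\dots,a^{(h)})$ with $x\in[d]$ and $a^{(j)}\in[K_j]$, where every $K_j\ge2$. Roots have depth $0$ and leaves have depth $H$. There are $N_h$ nodes of depth $h$, and a node of depth $h-1$ has $M_h$ leaves below it.

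An instance consists of:

- a fixed sequence of $T$ contexts;
- a mean reward $\mu(y)\in[0,1]$ for every leaf $y$;
- an excess cost $c(v)\in[-1,1]$, the mean cost minus the threshold, for every node $v$ of positive depth.

A node is *safe* if $c(v)\le0$. Every non-leaf node is assumed to have a safe child, which the learner need not know.

In each round the context determines a root $v_0$, and the learner chooses a path $v_0,v_1,\dots,v_H$. It observes $\mu(v_H),c(v_1),\dots,c(v_H)$, each with independent standard Gaussian noise. Equivalently, each unknown mean has its own stream of samples, and the $s$-th visit reveals the $s$-th sample.

The value of a node is the reward of its best safe completion:
$$V(y)=\mu(y)\ \text{ for a leaf } y,\qquad V(v)=\max\{V(u):u\text{ a safe child of }v\}.$$
The loss of level $h$ in a round is
$$\Delta_h=\max_{j\ge h-1}V(v_j)-\max_{j\ge h}V(v_j).$$
On a safe path this equals $V(v_{h-1})-V(v_h)$, the usual division into high-level and low-level regret. On every path,
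$$0\le\Delta_h\le\bar\Delta_h:=\big(V(v_{h-1})-\mu(v_H)\big)_+,\qquad \sum_{h=1}^H\Delta_h\ge\big(V(v_0)-\mu(v_H)\big)_+ .\tag{1}$$
Summing over rounds, define
$$\mathrm{Reg}_h=\mathbb E\sum_t\Delta_h,\qquad \mathrm{Vio}_h=\mathbb E\sum_t c(v_h)_+ .$$
An algorithm *achieves* $(B,C)$ if $\mathrm{Reg}_h\le B_h$ and $\mathrm{Vio}_h\le C_h$ for every $h$ and every instance.

The plain difference $V(v_{h-1})-V(v_h)$ cannot be used on unsafe paths. To see this, take two safe high-level actions, each with a safe leaf of reward $0$ and a leaf of reward $1$. Give the reward-$1$ leaves excess costs $0$ and $1/T$, in unknown order. The two instances have total variation distance at most $1/(2\sqrt T)$. So every algorithm has $\mathbb E\sum_t(V(v_0)-V(v_1))\ge T/4$ on one of them.

Our algorithm, *Rounded HC-UCB*, takes the budgets and an integer $I\ge1$ as input. It uses
$$L=8\log(6T^3),\qquad r(s)=\tfrac12\sqrt{L/s},\qquad \rho=(2T)^{1/I},\qquad n_k=\lceil (T/C_k)^2\rceil\quad(k\ge1).$$

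**1. Constraint Testing:** A node of depth $k\ge1$ is *on probation* during its first $n_k$ visits. It is permanently deleted after its $s$-th visit if $s\le n_k$ and its empirical excess cost exceeds $r(s)$. A node that survives probation is never deleted. By convention, roots are always on probation and are never deleted. If some node loses all its children, the algorithm abandons the rules below and plays arbitrarily.

**2. Confidence Bound Construction:** The index $U(y)$ of a leaf starts at $1$. After its $s$-th visit, it becomes $\min\{U(y),\hat\mu_s(y)+r(s)\}$, where $\hat\mu_s(y)$ is the empirical reward. The index of any other node is the largest index of its undeleted children. All indices are nonincreasing in time.

**3. Random Rounding:** The $s$-th visit to a node belongs to its *epoch* $i=\lfloor\log_\rho s\rfloor\in\{0,\dots,I-1\}$. The *type* of a visit to $v_{h-1}$ is the largest $j\le h-1$ such that $v_j$ is on probation in that round. At the first visit of its epoch $i$, if that visit has type $j$, the node $v_{h-1}$ sets
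$$\epsilon=\frac{B_h}{N_j\rho^{\,i}}$$
and draws a fresh uniform $\xi\in[0,\epsilon)$. It uses the grid $G=\xi+\epsilon\mathbb Z$, of *mesh* $\epsilon$, throughout the epoch. Write $\lfloor z\rfloor_G$ for the largest grid point not exceeding $z$.

**4. Action Selection:** Set $\theta_0=-\infty$. For $h=1,\dots,H$, let $G$ be the grid of $v_{h-1}$ and set
$$\theta_h=\max\{\theta_{h-1},\lfloor U(v_{h-1})\rfloor_G\}.$$
If the child chosen at the previous visit to $v_{h-1}$ is undeleted and has index at least $\theta_h$, choose it again. Otherwise choose an undeleted child of largest index.

Induction on $h$ gives $U(v_h)\ge\theta_h$. Hence, with $\epsilon(v)$ the current mesh of $v$,
$$\theta_0\le\dots\le\theta_H\le U(v_H),\qquad U(v_{h-1})<\theta_h+\epsilon(v_{h-1}).\tag{2}$$

## 3 Theoretical Results

We first show that the budgets in $\mathcal F$ are sufficient, then describe the trade-offs they allow, and finally show that they are necessary. Put
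$$Q=\binom{I+H-1}{H},\qquad \kappa=3IH^2L^2+2H\rho Q .$$

**Theorem 1 (Level-Wise Regret Bound).** *Let $(B,C)\in\mathcal F$ with every $C_k\le T$. On every instance and for every $h$, Rounded HC-UCB satisfies*
$$\mathrm{Reg}_h\le\mathbb E\sum_t\bar\Delta_h\le\kappa B_h .$$

*Proof.* Fix $h$, and call a round *settled* if $V(v_{h-1})\ge\theta_{h-1}$. The proof has five steps: 1) basic estimates; 2) a bound for unsettled rounds, using the random shifts; 3) a proof that settled rounds visit few nodes; 4) a bound for settled rounds; 5) summation.

**Step 1: Basic estimates.** Condition (F1) and $C_H\le T$ give $N\le T$. There are $N$ reward streams and at most $2N$ cost streams. Let $\mathcal E$ be the event that, for every stream and every $s\le T$, the mean of the first $s$ samples is within $r(s)$ of its expectation. Then
$$\mathbb P(\mathcal E^c)\le 3T^2\cdot2e^{-L/8}=1/T .$$

Put $w(0)=1$ and $w(s)=\min\{1,\sqrt{L/s}\}$ for $s\ge1$. On $\mathcal E$ no safe node is deleted, so the algorithm never abandons its rules. Moreover, on $\mathcal E$,
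$$U(v)\ge V(v),\qquad U(y)\le\mu(y)+w(s)\tag{3}$$
for every node $v$ and every leaf $y$ with $s$ earlier visits.

We have $\sum_{s=0}^{T-1}w(s)^2\le1+L(1+\log T)\le L^2$ and $\sum_{s=0}^{q-1}w(s)\le3\sqrt{Lq}$. Consider any set of at most $S$ rounds that use at most $A$ nodes of a given depth. Let $s_t$ count the earlier visits to the node used in round $t$. Since $w$ is nonincreasing, the Cauchy–Schwarz inequality gives
$$\sum_t w(s_t)\le3\sqrt{LAS}.\tag{4}$$

Finally, put $n_0=T/d$. For every $j\ge0$, at most $N_jn_j$ rounds have $v_j$ on probation. Since $n_j\le2(T/C_j)^2$ for $j\ge1$,
$$N_j^2n_j\le2\Lambda_g\qquad(0\le j<g).\tag{5}$$

**Step 2: Bounding the unsettled rounds.** On $\mathcal E$, consider an unsettled round with $\bar\Delta_h>0$, whose leaf $y$ has $s$ earlier visits. By (2) and (3),
$$\mu(y)<V(v_{h-1})<\theta_{h-1}\le\mu(y)+w(s).$$
Thus $\bar\Delta_h\le w(s)$. Also, $\theta_{h-1}$ is a point of the grid of $v_{g-1}$ for some $g<h$, so that grid meets $(\mu(y),\mu(y)+w(s)]$.

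For a grid $G$ drawn by a node $v$ of depth $g-1$, define
$$\Phi(G)=\sum_{y\text{ leaf below }v}\ \sum_{s=0}^{T-1}w(s)\,\mathbf 1\big\{G\cap(\mu(y),\mu(y)+w(s)]\ne\emptyset\big\}.$$
Each pair $(y,s)$ occurs in at most one round. On $\mathcal E$, the sum of $\bar\Delta_h$ over unsettled rounds is therefore at most the sum of $\Phi(G)$ over all grids drawn at depths $0,\dots,h-2$.

The quantity $\Phi(G)$ does not depend on what happens after $G$ is drawn. A uniformly shifted grid of mesh $\epsilon$ meets a fixed interval of length $w$ with probability at most $w/\epsilon$. Hence the conditional expectation of $\Phi(G)$, given everything before the draw, is at most $M_gL^2/\epsilon$.

It remains to sum $1/\epsilon$ over the grids of depth $g-1$. Fix $i$ and $j<g$. A node that starts epoch $i$ with type $j$ has by then received at least $\rho^i$ visits, counting the current one. In all those rounds $v_j$ was on probation. Distinct nodes of one depth have disjoint visits, so there are at most $N_jn_j/\rho^i$ such nodes. Each has $1/\epsilon=N_j\rho^i/B_g$. By (5), on every run,
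$$\sum_{\text{grids of depth }g-1}\frac1\epsilon\le\sum_{i=0}^{I-1}\sum_{j<g}\frac{N_j^2n_j}{B_g}\le\frac{2IH\Lambda_g}{B_g}.$$
The tower property and (F2) now give
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{\text{unsettled}}\bar\Delta_h\Big]\le2IHL^2\sum_{g<h}\frac{M_g\Lambda_g}{B_g}\le2IH^2L^2B_h .\tag{6}$$

**Step 3: Counting the nodes of settled rounds.** Work on $\mathcal E$. By the type of a round we mean the type of its visit to $v_{h-1}$. Its *epoch vector* lists the epochs of $v_0,\dots,v_{h-1}$. An ancestor has at least as many visits as its descendant, so this vector is nonincreasing. It therefore takes at most $\binom{I+h-1}{h}\le Q$ values.

*Claim.* Two settled rounds $t<t'$ of type $j$, with the same depth-$j$ node and the same epoch vector, have the same node at depth $h-1$.

Let $v_0,\dots,v_{h-1}$ be the nodes of round $t$. None of them is deleted before round $t'$. Indeed, those of depth at most $j$ are visited in round $t'$, and the others are already past probation in round $t$.

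We show by induction on $g=0,\dots,h-1$ that every round $\tau\in[t,t']$ with root $v_0$ visits $v_g$ and satisfies $\theta_g(\tau)\le\theta_g(t)$. This is immediate for $g=0$.

Suppose it holds for $g-1$. Rounds $t$ and $t'$ then visit $v_{g-1}$ in the same epoch, so its grid is constant between them. Its index is nonincreasing, and thus $\theta_g(\tau)\le\theta_g(t)$. The path from $v_g$ to $v_{h-1}$ is undeleted, so the indices in round $\tau$ satisfy
$$U(v_g)\ge U(v_{h-1})\ge V(v_{h-1})\ge\theta_{h-1}(t)\ge\theta_g(t)\ge\theta_g(\tau).$$
Hence $v_{g-1}$ chooses $v_g$ again at each successive visit. This completes the induction and proves the claim.

There are $N_j$ nodes of depth $j$. By the claim, settled rounds of type $j$ involve at most $N_jQ$ pairs consisting of a depth-$(h-1)$ node and one of its epochs.

**Step 4: Bounding the settled rounds.** On $\mathcal E$, (2) and (3) give
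$$\bar\Delta_h\le\epsilon(v_{h-1})+w(s),$$
where $s$ counts the earlier visits to the leaf. We sum both terms over the settled rounds of type $j$.

The types of successive visits to a node are nonincreasing. So an epoch $i$ containing a visit of type $j$ began with type at least $j$, and its mesh is at most $B_h/(N_j\rho^i)$. It contains fewer than $\rho^{i+1}$ visits. By Step 3, the meshes sum to at most
$$N_jQ\cdot\rho B_h/N_j=\rho QB_h .$$

There are at most $N_jn_j$ rounds of type $j$, and the settled ones use at most $N_jQM_h$ leaves. By (4), (5) and the case $g=h$ of (F2), the terms $w(s)$ sum to at most
$$3\sqrt{LQM_hN_j^2n_j}\le3\sqrt{2LQM_h\Lambda_h}\le5\sqrt{LQ}\,B_h .$$

**Step 5: Combining the bounds.** There are at most $H$ types, and $\mathcal E^c$ contributes at most $1\le B_h$. Together with (6),
$$\mathbb E\sum_t\bar\Delta_h\le\big(2IH^2L^2+H\rho Q+5H\sqrt{LQ}+1\big)B_h .$$
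Since $5\sqrt{LQ}\le Q+7L$ and $L\ge14$, this is at most $\kappa B_h$. ∎

**Remarks:**

1) With $I=\lceil\log_2(2T)\rceil$ we have $\rho\le2$ and $Q\le I^H$. Thus $\kappa=O_H\big((\log T)^{\max\{3,H\}}\big)$.

2) With $I=\lceil\sqrt{\log(2T)/\log(H+1)}\,\rceil$, the bound $Q\le(H+1)^{I-1}$ gives $\rho Q\le\exp\big(2\sqrt{\log(2T)\log(H+1)}\big)$. Since $2^H\le N\le T$, we get $\kappa\le\exp\big(O(\sqrt{\log T\log\log T})\big)=T^{o(1)}$ uniformly over all hierarchies.

**Implication.** A deep level can be shielded from most of the hierarchy. The standard optimistic analysis gives each level regret $\tilde O(\sqrt{NT})$. When $T$ and the other budgets are large enough, Theorem 1 reduces the regret of level $h$ to $\kappa\sqrt{dM_hT}$.

**Theorem 2 (Level-Wise Violation Bound).** *Under the assumptions of Theorem 1, Rounded HC-UCB satisfies $\mathrm{Vio}_k\le5\sqrt L\,C_k$ for every $k$.*

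*Proof.* Work on $\mathcal E$, and suppose a depth-$k$ node $v$ is chosen after $s$ earlier visits. If $s\ge1$, it survived the test at $s'=\min\{s,n_k\}$, so $c(v)\le2r(s')$. Since also $c(v)\le1$, in all cases $c(v)_+\le w(s)+w(n_k)$. By (4) and (F1), the total violation on $\mathcal E$ is at most
$$3\sqrt{LN_kT}+T\sqrt{L/n_k}\le4\sqrt L\,C_k .$$
The event $\mathcal E^c$ contributes at most $1\le C_k$. ∎

**Implication.** Since $5\sqrt L\le\kappa$, the algorithm achieves $\kappa(B,C)$, meeting all $2H$ requirements at once.

**Theorem 3 (Hierarchies Without Constraints).** *Suppose every node is safe, every $B_h\le T$, and $B_gB_h\ge M_gdT$ for all $g\le h$. Then some algorithm satisfies $\mathrm{Reg}_h\le100hB_h$ for every $h$.*

*Proof.* We use MOSS [14]. With $M$ arms, $1$-subgaussian rewards and horizon $n$, its expected regret is at most $39\sqrt{Mn}$ plus the sum of the gaps [15, Theorem 9.1]. For means in $[0,1]$ and $n\ge M$, this is at most $40\sqrt{Mn}$.

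Treat each context separately, in stages $g=1,\dots,H$. In stage $g$, run a fresh copy of MOSS on the leaves below the already fixed node $v_{g-1}$ for
$$T_g=\lceil M_gT^2/B_g^2\rceil\in[M_g,\ 2M_gT^2/B_g^2]$$
rounds of that context. Then fix $v_g$ to be the child used in a uniformly random round of the stage. After stage $H$, play the fixed leaf.

During a stage $g\le h$ we have $\Delta_h\le V(v_{g-1})-\mu(v_H)$. Over all contexts, this stage contributes at most
$$40d\sqrt{M_gT_g}\le57M_gdT/B_g\le57B_h ,$$
also if the horizon cuts it short. After stage $h$, the expected level-$h$ loss per round is at most the average regret of that stage, which is at most $40\sqrt{M_h/T_h}\le40B_h/T$. Hence $\mathrm{Reg}_h\le(57h+40)B_h$. ∎

**Implication.** Without constraints it is enough to commit one level at a time. The rounding and the epochs in Theorem 1 deal with choices that may later prove unsafe.

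**Theorem 4 (Trade-off Between Levels).**

*(a) For $H=2$, the coordinatewise minimal points of $\mathcal F$ are exactly*
$$B_1=\lambda\sqrt{NT},\qquad B_2=\frac{\sqrt{NT}}{\lambda},\qquad C_1=\lambda\sqrt{N_1T},\qquad C_2=\sqrt{NT},\qquad 1\le\lambda\le\sqrt{K_1}.$$

*(b) For any $H$ and $k<H$, every point of $\mathcal F$ satisfies*
$$\frac{C_k}{\sqrt{N_kT}}\cdot\frac{B_{k+1}}{\sqrt{NT}}\ge1 .$$
*The point with $B_h=\sqrt{NT}$ and $C_h=\sqrt{N_hT}$ for all $h$ is minimal in $\mathcal F$.*

*Proof.* The inequality in (b) follows from (F2) with $g=h=k+1$, because $N_kM_{k+1}=N$. At the stated point, $\Lambda_g=N_{g-1}T$, and all of (F1) and (F2) are equalities. No $C_k$ can be lowered, by (F1). With $C$ fixed, no $B_g$ can be lowered, by the case $g=h$ of (F2).

For (a), substitution shows that the listed points belong to $\mathcal F$. Given any point of $\mathcal F$, set $\lambda=\max\{1,\sqrt{NT}/B_2\}$. The inequality $B_2^2\ge K_2dT$ gives $\lambda\le\sqrt{K_1}$. The inequalities $B_1^2\ge NT$ and $B_1B_2\ge NT$ give $B_1\ge\lambda\sqrt{NT}$. Condition (F1) and part (b) give $C_1\ge\lambda\sqrt{N_1T}$ and $C_2\ge\sqrt{NT}$. So the point is coordinatewise at least a listed point. Distinct listed points are incomparable. ∎

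**Implication.** On the two-level frontier, the ratio of the high-level to the low-level regret budget is $\lambda^2$, which ranges from $1$ to $K_1$. The first regret proof in [1] assumes a low-level regret of order $\sqrt{K_2T}$, up to logarithms. For $d=1$ this is the endpoint $\lambda=\sqrt{K_1}$, where the high-level regret is $K_1\sqrt{K_2T}$ and the high-level violation is $K_1\sqrt T$. The next theorem shows that no algorithm avoids these costs.

**Theorem 5 (Minimax Lower Bound).** *Let $d$ divide $T$. Suppose an algorithm achieves positive budgets $(B,C)$ with $\sum_hB_h\le T/2048$ and every $C_k\le T/2048$. Then $512\,(B,C)\in\mathcal F$.*

*Proof.* Present each context $T/d$ times. We use random instances, on which the budgets also bound the expected losses. The proof has three steps: 1) a violation budget forces many subtrees to be visited many times; 2) such visits force a product of two regrets to be large; 3) these facts give (F1) and (F2). Throughout, $\operatorname{avg}$ denotes a uniform average.

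**Step 1: Forcing exploration.** Fix $k\ge1$. Call a depth-$k$ node a *candidate* if its last action is not $1$. There are $m\ge N_k/2$ candidates, divided equally among the contexts. Write $x(u)$ for the context of a candidate $u$, and $T_u$ for its total number of visits. Call a reward function *admissible* if it is at least $1/4$ on paths through candidates and $0$ on all other paths. Put
$$\eta=64C_k/T\le1/32,\qquad n=\lceil(8\eta)^{-2}\rceil\ge2^{-18}(T/C_k)^2 .$$

Independently for each context $x$, let $J_x=\emptyset$ with probability $15/16$. Otherwise let $J_x$ be a uniformly random candidate of that context. Give excess cost $\eta$ to every candidate $u\ne J_{x(u)}$, and $0$ to every other node. Action $1$ is always safe, so these are valid instances. We claim that for every admissible reward function,
$$\operatorname{avg}_u\mathbb P\big(T_u\ge n,\ J_{x(u)}=\emptyset\big)\ge3/4 .\tag{7}$$

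Let $P_x$ be the law given $J_x=\emptyset$, and $P'_u$ the law given $J_{x(u)}=u$. Let $A_x$ be the event that more than half of the rounds of context $x$ avoid the candidates. The violation budget gives
$$C_k\ge\sum_x\frac{15}{16}\cdot\frac{\eta T}{2d}\,P_x(A_x^c)=30\,C_k\operatorname{avg}_xP_x(A_x^c).$$
Thus $\operatorname{avg}_xP_x(A_x^c)\le1/16$.

When $J_x\ne\emptyset$, the root $x$ has value at least $1/4$. By (1), each round of that context that avoids the candidates then has $\sum_h\Delta_h\ge1/4$. Hence
$$\frac T{2048}\ge\sum_hB_h\ge\frac1{16}\cdot\frac T8\operatorname{avg}_uP'_u(A_{x(u)}),$$
and $\operatorname{avg}_uP'_u(A_{x(u)})\le1/16$.

The event $A_{x(u)}\cap\{T_u<n\}$ is determined by the algorithm's randomness, the first $n-1$ cost samples of $u$, and the other streams. Among these variables, only those $n-1$ samples change law between $P_{x(u)}$ and $P'_u$, and they are independent of the rest. Their Kullback–Leibler divergence is $(n-1)\eta^2/2\le1/128$. Pinsker's inequality gives
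$$P_{x(u)}(T_u<n)\le P_{x(u)}(A_{x(u)}^c)+P'_u(A_{x(u)})+\tfrac1{16}.$$
The average of the right side is at most $3/16$. Since $\frac{15}{16}\cdot\frac{13}{16}>\frac34$, this proves (7).

Each visit to $u$ has violation $\eta$ when $J_{x(u)}=\emptyset$. So (7) gives $C_k\ge\frac34\eta mn\ge3N_k/(512\eta)$, and therefore
$$C_k^2\ge2^{-15}N_kT.\tag{8}$$

In the next step we also allow $k=0$. In that case the candidates are the roots, $m=d$, $n=T/d$, and all excess costs are zero. For every $k\ge0$ and every admissible reward function we then have
$$\operatorname{avg}_u\mathbb P(T_u<n)\le1/4 .\tag{9}$$

**Step 2: Bounding a product of regrets.** Fix $0\le k<g\le h\le H$, with candidates and costs as in Step 1. We show that
$$B_g\le mn/64\quad\Longrightarrow\quad B_gB_h\ge2^{-15}M_gm^2n .\tag{10}$$
Put $\delta=16B_g/(mn)\le1/4$.

The *suffix* of a leaf is $(a^{(g)},\dots,a^{(H)})$. If $g<h$, let $Z$ be the set of suffixes with $a^{(h)}\ne1$. If $g=h$, let $Z$ contain all suffixes. In both cases $|Z|\ge M_g/2$, and the coordinate $z^{(g)}$ of a uniform $z\in Z$ is uniform on $[K_g]$.

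Give each candidate a *state*, independently of the other states and of the costs. The state is $0$ with probability $1/2$, and otherwise is a uniform element of $Z$. It determines the rewards below the candidate:

- In state $0$, leaves with suffix in $Z$ have mean $\frac12-\delta$, and the others have mean $\frac12$.
- In state $z$, the means are the same, except that leaves with suffix $z$ have mean $\frac12+\delta$.

Paths avoiding the candidates have mean reward $0$. Every resulting reward function is admissible.

All nodes deeper than $k$ are safe, so values within a candidate's subtree are unconstrained maxima. In state $z$, a visit with $a^{(g)}\ne z^{(g)}$ therefore has $\Delta_g\ge\delta$. In state $0$, if $g<h$, a visit with suffix in $Z$ has $\Delta_h=\delta$.

Among the first $\min\{n,T_u\}$ visits to $u$, let $X_{u,z}$ count those with suffix $z$, and let $Y_{u,z}$ count those with $a^{(g)}\ne z^{(g)}$. Write $\mathbb E_{u,\sigma}$ for expectation given that $u$ has state $\sigma$, and set
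$$\bar X=\operatorname{avg}_u\sum_{z\in Z}\mathbb E_{u,0}X_{u,z}\le n .$$

On every run, $\operatorname{avg}_zY_{u,z}=(1-1/K_g)\min\{n,T_u\}\ge\frac n2\mathbf 1\{T_u\ge n\}$. Conditioning on state $0$ at most doubles the probabilities in (9). Hence
$$\operatorname{avg}_{u,z}\mathbb E_{u,0}Y_{u,z}\ge n/4 .$$

Stop the history after the $n$-th visit to $u$, or at time $T$ if that comes first. Append to it the cost function and the states of the other candidates. By the chain rule, the divergence of its law under state $0$ from its law under state $z$ is $2\delta^2\,\mathbb E_{u,0}X_{u,z}$. The variable $Y_{u,z}\in[0,n]$ is a function of this history, so Pinsker's inequality gives
$$\mathbb E_{u,z}Y_{u,z}\ge\mathbb E_{u,0}Y_{u,z}-n\delta\sqrt{\mathbb E_{u,0}X_{u,z}} .$$
Averaging and applying Jensen's inequality,
$$B_g\ge\frac{m\delta}2\operatorname{avg}_{u,z}\mathbb E_{u,z}Y_{u,z}\ge8B_g\Big(\frac14-\delta\sqrt{\bar X/|Z|}\Big).$$
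It follows that $\delta^2\bar X\ge|Z|/64\ge M_g/128$.

If $g<h$, the candidates in state $0$ give $B_h\ge m\delta\bar X/2$. If $g=h$, then $B_h=mn\delta/16\ge m\delta\bar X/16$. In both cases
$$B_gB_h\ge\frac{mn\delta}{16}\cdot\frac{m\delta\bar X}{16}\ge2^{-15}M_gm^2n ,$$
which proves (10).

**Step 3: Combining the results.** For $k=0$ we have $mn=T$, so the hypothesis of (10) holds. Thus
$$B_gB_h\ge2^{-15}M_gdT\qquad(g\le h).\tag{11}$$
Taking $g=1$ and using $B_1\le T/2048$ gives $B_h\ge N/16$ for every $h$.

Now let $1\le k<g\le h$. If the hypothesis of (10) fails, then
$$B_gB_h\ge2^{-10}mnN\ge2^{-10}M_gm^2n ,$$
because $mM_g\le N_{g-1}M_g=N$. So the conclusion of (10) holds in either case. The bounds on $m$ and $n$ give
$$B_gB_h\ge2^{-35}M_g(N_kT/C_k)^2 .\tag{12}$$

Multiplying all budgets by $2^9$ multiplies $C_k^2$ and $B_gB_h$ by $2^{18}$, and $B_gB_hC_k^2$ by $2^{36}$. Hence (8), (11) and (12) show that $512\,(B,C)\in\mathcal F$. ∎

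**Remarks:**

1) Inequality (11) uses only instances in which every node is safe. So Theorem 3 is tight up to a factor $O(H)$, with no logarithmic loss.

2) Theorem 5 concerns $\Delta_h$, while Theorem 1 bounds the larger loss $\bar\Delta_h$. The characterization therefore holds for every way of attributing loss to levels that lies between the two.

**Implication.** Theorems 1, 2 and 5 identify $\mathcal F$ as the achievable region, up to the stated factors. The violation budget of a level interacts only with the regrets of the levels strictly below it, and it restricts every product of two such regrets.

## 4 Conclusions

We determined how regret and constraint violation can be distributed over the levels of a hierarchical constrained bandit. The familiar rates $B_h=\sqrt{NT}$ and $C_h=\sqrt{N_hT}$ form one point of the frontier. Lower levels can be given polynomially better guarantees, and the levels above pay for this in both regret and violation, at the rates given by (F2). A single optimistic algorithm with randomly rounded thresholds covers the whole frontier.

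Two questions remain. We do not know whether $\kappa$ can be replaced by a polynomial in $H$ and $\log T$ when constraints are present. Our model also has finitely many contexts and no parameters shared between subtrees. With general linear features, exploring one subtree informs the others, and the frontier should then depend on the geometry of the features.
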